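# Nonlocal signs: an exact knockoff filter from conditional expectations that can outperform every knockoff

Claude

*Autonomous unpublished manuscript*

## Abstract

The knockoff filter controls the false discovery rate (FDR) whenever the null signs of its statistics are independent fair coins. Semi-knockoffs raise the question of whether such signs can be obtained from one conditional expectation per feature, without knockoff variables. We show that they can, exactly and in finite samples. From bounded scores with arbitrary unknown dependence, we construct p-values whose null coordinates are exactly uniform, mutually independent, and independent of the others. The construction approaches the best local efficiency available to any statistic with coin-flip signs. It has constant efficiency for $p$ features with order $p^2$ observations, and this order is necessary when only the null means of the scores are known.

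Knockoffs cannot reproduce these signs. We identify coin-flip statistics with the no-signalling boxes of quantum information, and knockoff statistics with the local boxes. In a linear model with uncorrelated binary features, every knockoff filter needs order $p$ times more observations than ours.

## 1 Introduction

Controlled variable selection asks which features carry information about a response once all the others are known. The knockoff filter (Barber & Candès, 2015; Candès et al., 2018) gives a finite-sample guarantee for this task. Its proof uses one property: given the magnitudes and the non-null statistics, the null signs are independent coin flips. Knockoff variables are the standard device for obtaining this property. They require the joint law of the features and can be hard to sample.

Reyero Lobo, Thirion & Neuvial (2026) propose to keep the threshold and replace knockoff variables by feature-wise regressions. Their Semi-knockoffs compare imputations built from $\nu_j=\mathbb E[X^j\mid X^{-j}]$ and $\rho_j=\mathbb E[X^j\mid X^{-j},y]$. Their finite-sample theorem takes $\rho_j$ as given, although $\rho_j$ depends on the unknown law of the response. For estimated imputers, they conjecture the sign property. This leaves two questions. Can exact coin flips be obtained from the $\nu_j$ alone? And can such signs do anything that knockoffs cannot?

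We answer both positively:

- We characterize the statistics with coin-flip signs and locate knockoffs among them (Theorem 3.2).
- We construct *nonlocal signs*, which give exact finite-sample FDR control from conditional expectations and any independently trained model. The guarantee is doubly robust (Theorems 4.1–4.3).
- We exhibit a design where their power tends to one while the power of every knockoff filter tends to zero. The gap in sample size is of order $p$ (Theorem 5.1).
- We determine the local efficiencies that coin-flip statistics can attain, and the sample size needed for exactness (Theorems 5.3 and 5.5).

**Notation.** The pairs $(X_i,y_i)$, $i\in[n]$, are i.i.d., with $X\sim\pi$ on $\mathbb R^p$ and $y\in\mathbb R$. The design $\mathbf X$ has columns $\mathbf X^j$, and the response vector is $\mathbf y$. The null set is $\mathcal H_0=\{j: X^j\perp\!\!\!\perp y\mid X^{-j}\}$. The map $\sigma_j$ changes the sign of coordinate $j$, and $q\in(0,1)$ is the target level. Unmarked norms are Euclidean or operator norms, and $\mathrm i=\sqrt{-1}$. Proofs are in Appendix B.

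## 2 Related work

### 2.1 Knockoffs

Given $W\in\mathbb R^p$, the filter selects $\widehat{\mathcal S}=\{j:W_j\ge T_q\}$, where
$$T_q=\min\Big\{t\in\{|W_j|\}\setminus\{0\}:\ \frac{1+\#\{j:W_j\le -t\}}{\#\{j:W_j\ge t\}\vee1}\le q\Big\}.$$

**Lemma 2.1** (Barber & Candès, 2015). *If $W\overset d=\sigma_jW$ for every $j$ in a set $\mathcal N$, then $\mathbb E[|\widehat{\mathcal S}\cap\mathcal N|/(|\widehat{\mathcal S}|\vee1)]\le q$.*

A *knockoff matrix* is any $\widetilde{\mathbf X}$ such that $\widetilde{\mathbf X}\perp\!\!\!\perp\mathbf y\mid\mathbf X$ and swapping any $\mathbf X^j$ with $\widetilde{\mathbf X}^j$ preserves the law of $(\mathbf X,\widetilde{\mathbf X})$. Its rows need not be independent. A *knockoff statistic* is drawn from a kernel $\mathcal K(\cdot\mid\mathbf X,\widetilde{\mathbf X},\mathbf y)$ for which this swap turns the law of $W$ into that of $\sigma_jW$.

Bates et al. (2021) characterize knockoff distributions and show that sampling them from a black-box density takes exponential time. Li & Fithian (2021) show that fixed-X knockoffs fail when the covariance of the estimator has large eigenvalues with dense eigenvectors. In our Theorem 5.1, both the features and their residuals are uncorrelated, so the obstruction is different.

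### 2.2 The threshold without knockoffs

Marginal symmetry of the signs does not give FDR control (Zhang, 2026). Approximate or asymptotic control is known for conditional randomization p-values (Li & Candès, 2021), moment-matched knockoffs (Fan et al., 2025) and model-agnostic importance measures (Wen et al., 2026).

The closest method to ours is the whitening of Li & Fithian (2021), which adds Gaussian noise to make an estimator's covariance diagonal. It is exact for Gaussian estimators and otherwise asymptotic in fixed dimension. Our construction is an exact, distribution-free counterpart.

### 2.3 Tests based on conditional expectations

Products of residuals give asymptotic tests (Shah & Peters, 2020). Known conditional mean embeddings give conservative finite-sample tests (He et al., 2025), and Romano & Wolf (2000) give conservative but efficient inference for one bounded mean. Valid single tests can be combined under arbitrary dependence (Benjamini & Yekutieli, 2001; Wang & Ramdas, 2022). None of these results makes the null statistics independent.

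We borrow the product $\prod_i(1+\mathrm i t v_i)$ from McLeish's (1974) proof of the martingale central limit theorem. Related products appear in exact simulation (Beskos et al., 2006). Lou et al. (2024) use signed kernels and rejection sampling for approximate reductions between statistical models. Our main technical task is to make such a kernel nonnegative on every data set while keeping its null law exact.

## 3 Coin-flip statistics

A statistic is a Markov kernel from $(\mathbf X,\mathbf y)$ to $\mathbb R^p$. It may depend on $\pi$, but not on the law of $y$ given $X$.

**Definition 3.1.** $W$ is a *coin-flip statistic* if $(W,\mathbf y)\overset d=(\sigma_jW,\mathbf y)$ for every law of $y$ given $X$ and every $j\in\mathcal H_0$.

Knockoff statistics have this property (Candès et al., 2018). Shuffling the rows first preserves it, so we take statistics to be invariant under row permutations.

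Now fix $\mathbf y\in\mathbb R^n$, draw $\mathbf X\sim\pi^{\otimes n}$, and draw $W$. Let $S$ be its vector of signs, with fresh coins at zeros. Read the law of $\mathbf X$ given $(S,|W|)$ as a device shared by $p$ parties, where party $j$ enters $S_j$ and receives $\mathbf X^j$. We use the terminology of Bell nonlocality (Brunner et al., 2014). In both definitions below, $S$ must be uniform and independent of $|W|$.

- The device is *no-signalling* if, for each $j$, the law of $\mathbf X^{-j}$ given $(S,|W|)$ does not depend on $S_j$.
- It is *local* if $\mathbf X^j=\chi_j(S_j,\Lambda)$ for some functions $\chi_j$ and some variable $\Lambda$ that determines $|W|$ and is independent of $S$.

**Theorem 3.2** (Characterization).

1. *A coin-flip statistic is no-signalling for every $\mathbf y$. The converse holds when $\pi$ is discrete.*
2. *A knockoff statistic is local for every $\mathbf y$. Conversely, a statistic that is local at $\mathbf y$ agrees there with a knockoff statistic.*

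**Example 3.3.** Let $X^j$ encode two bits $(a_j,a_j')$, drawn uniformly subject to
$$\textstyle\sum_j a_j'=\sum_{j<k}a_ja_k \pmod 2.$$
This is the box of Popescu & Rohrlich (1994) for $p=2$, and a Svetlichny box in general. Each $a_j$ is independent of $X^{-j}$, so for $n=1$ the statistic $W_j=(-1)^{a_j}$ has coin-flip signs.

However, a knockoff changes at most one entry per row. If it changed entries $j$ and $k$, all four swapped rows would satisfy the constraint. Then $a_j$ and $a_k$ would both change, and adding the four constraints would give $0=1$.

## 4 Nonlocal signs

### 4.1 Algorithm

A *score* is a bounded function $h=(h_1,\dots,h_p)$ such that $\int h_j(x,y)\,\pi(dx^j\mid x^{-j})=0$ for all $(x^{-j},y)$. For bounded features one can take
$$h_j(x,y)=\big(x^j-\nu_j(x^{-j})\big)\,g_j(x^{-j},y),$$
where $g_j$ is any bounded function, for instance one built from a pre-trained model. A bounded model loss, centered conditionally on $x^{-j}$, is also a score.

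Fix $\eta\in(0,1/10]$ and $L\ge3$, and identify $\mathbb T=\mathbb R/L\mathbb Z$ with $[-L/2,L/2)$. Let $G\sim\mathcal N(0,1)$, and let $F$ be independent of $G$ with density $\frac3{8\pi}\big(\frac{\sin(x/4)}{x/4}\big)^4$. The variable $F$ has variance 12, and its characteristic function is positive on $(-1,1)$ and zero elsewhere. Let $b$ be the density of $G+\eta F$ modulo $L$, and put $\hat b(t)=\mathbb Ee^{\mathrm it(G+\eta F)}$. For vector arguments, $b$ and $\hat b$ denote products over coordinates.

For $v_1,\dots,v_n\in\mathbb R^p$ and $J\subseteq[n]$, define
$$\Gamma_J=\sum_{i\in J}v_iv_i^\top,\qquad K_J(z)=L^{-p}\sum_{t\in\mathcal T}e^{-\mathrm it\cdot z}\,\hat b(t)\prod_{i\in J}(1+\mathrm i\,t\cdot v_i),$$
where $\mathcal T=\{t\in\frac{2\pi}L\mathbb Z^p:\|t\|_\infty\le1/\eta\}$. Each $K_J$ is real and integrates to one on $\mathbb T^p$, but it can be negative.

Let the *audit set* $A$ contain each row independently with probability $\eta$. The audit *passes* if $\Gamma_A\preceq\eta I$. Put $J(A)=A^c$ if it passes and $J(A)=\emptyset$ otherwise, and set
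$$K^v=\tfrac1L\,b+\big(1-\tfrac1L\big)\,\mathbb E_A K_{J(A)}.$$

> **Algorithm 1** (Nonlocal signs)
> 1. Compute $v_i=h(X_i,y_i)/\sqrt n$.
> 2. Draw $Z\in\mathbb T^p$ from $K^v$.
> 3. Set $P_j=\int_{|z|\ge|Z_j|}b(z)\,dz$ and $W_j=\frac12-P_j$.
> 4. Return $\widehat{\mathcal S}=\{j:W_j\ge T_q\}$.

As intuition, a second-order expansion of the product turns $K_J$ into the whitening law $\mathcal N(\sum_Jv_i,\,I-\Gamma_J)$, perturbed by $\eta F$. The product itself is affine in each row, which gives exactness. The next theorem shows that Step 2 is possible.

**Theorem 4.1** (Positivity). *There is $c_\eta>0$ with the following property. For all vectors with $\max_i\|v_i\|^2\le\kappa$, the function $K^v$ is a probability density provided that*
$$\kappa\,p\log L\le c_\eta. \tag{1}$$
*If $\kappa(p\log L)^3\le c_\eta$, it can be sampled exactly in expected time polynomial in $n,p,L$.*

The running time counts elementary functions, eigendecompositions and draws from standard laws as exact operations.

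If $|h_j|\le B$, condition (1) reads $B^2p^2\log L\le c_\eta n$. It can be enforced for any $n$ and $p$ by shrinking $h$. Here $p$ counts only the tested features, and the conditioning may involve any number of further covariates.

### 4.2 Type-I error and FDR control

**Theorem 4.2** (Exact independence). *Let $v_1,\dots,v_n$ be independent random vectors with $\|v_i\|^2\le\kappa$, and assume (1). Let $\mathcal N$ be a set of coordinates in which every $v_i$ has mean zero. Then $(Z_j)_{j\in\mathcal N}$ are i.i.d. with density $b$, and are independent of $(Z_j)_{j\notin\mathcal N}$.*

*In particular, for any score satisfying (1) and any law of $y$ given $X$, the null p-values of Algorithm 1 are i.i.d. uniform given $\mathbf y$ and the non-null p-values. Hence $W$ is a coin-flip statistic and $\mathrm{FDR}\le q$.*

Nothing is assumed about the dependence between the coordinates of the score. The statistic $W_j=\varphi(Z_j)$ is equally valid for any odd function $\varphi$.

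### 4.3 Double robustness

Let $m_{-j}=\mathbb E[y\mid X^{-j}]$, and let $\widehat\nu_j$ and $\widehat m_{-j}$ be fitted on independent data, on which we condition. Run Algorithm 1 with $h_j=(X^j-\widehat\nu_j)(y-\widehat m_{-j})$, assuming $\|h\|^2\le n\kappa$ and (1). For $j\in\mathcal H_0$, put $\delta_j=\mathbb E[(\nu_j-\widehat\nu_j)(m_{-j}-\widehat m_{-j})]$.

**Theorem 4.3** (Double robustness). *If, for each null feature, one of the two regressions is correct, then $\mathrm{FDR}\le q$. In general, if the covariance of $(h_j)_{j\in\mathcal H_0}$ is at least $\varsigma^2I$ with $\varsigma^2\ge4\kappa$, then $\mathrm{FDR}\le q+\sqrt n\,\|\delta\|/\varsigma$.*

## 5 Power

### 5.1 Separation from all knockoffs

For even $p$, consider the law on $\{-1,1\}^p$ given by
$$\pi(x)\propto e^{-|Q(x)|/5},\qquad Q(x)=\sum_{k=1}^{p/2}x^{2k-1}x^{2k}. \tag{2}$$
It has full support, mean zero and identity covariance. Every conditional probability $\pi(x^j\mid x^{-j})$ lies in $[0.4,0.6]$. Power means the expected fraction of non-null features selected.

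**Theorem 5.1** (Separation). *Let $X$ follow (2) and let $y=\beta^\top X+\epsilon$, with independent $\epsilon\sim\mathcal N(0,1)$. Suppose half of the $\beta_j$ equal $\pm\theta/\sqrt n$ and the others vanish.*

1. *For all $n,p,\theta$, every knockoff matrix and knockoff statistic, even if designed with knowledge of $\beta$, satisfy $\mathbb E|\widehat{\mathcal S}|\le C_q(1+\theta^2)$.*
2. *Let $\theta\to\infty$, $\theta^2=o(p)$ and $p^2\log p=o(n)$. Run Algorithm 1 with $h_j=\frac12(X^j-\nu_j)\operatorname{sgn}y$, $\eta=1/10$ and $L=p$. Then (1) eventually holds, so $\mathrm{FDR}\le q$, and the power tends to one. The power of every knockoff filter tends to zero.*

Thus, for coefficients of a sufficiently small size $\beta_0$, nonlocal signs need order $\beta_0^{-2}$ observations. Knockoffs need at least order $p\beta_0^{-2}$, whatever their computing budget.

**Remark 5.2.** A separation also occurs when $n\ll p$. In Example 3.3, let $y=s^{-1/2}\sum_{j\le s}(-1)^{a_j}+\epsilon$, with $s\ge1/q$ and $n=\lceil Cs\log p\rceil$ for a large constant $C$. A coin-flip statistic finds all $s$ features with probability at least $1-4/p$. Every knockoff filter makes $O(\log p)$ discoveries on average.

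### 5.2 Optimal efficiency

Let $P_0$ be a law under which $X\sim\pi$ and $y$ are independent. Normalize a statistic so that $\mathbb E_0W_j^2\le1$ for all $j$. Its *influence function* is
$$\psi(x,y)=n^{-1/2}\sum_{i}\mathbb E_0[W\mid (X_i,y_i)=(x,y)].$$
Along $dP_\theta=(1+\theta f/\sqrt n)\,dP_0$, with $f$ bounded and centered, the derivative of $\mathbb E_\theta W$ at zero is $\mathbb E_0[\psi f]$. So $\psi$ records the local signal-to-noise ratio in every direction.

**Theorem 5.3** (Efficiency region). *For every $\pi$, the closure in $L^2(P_0)$ of the influence functions of normalized coin-flip statistics, over all $n$, is*
$$\mathcal C=\big\{\psi:\ \mathbb E_0[\psi_j\mid X^{-j},y]=0\text{ for all }j,\quad \mathbb E_0[\psi\psi^\top]\preceq I\big\}.$$
*Every point of $\mathcal C$ is approached by statistics $W_j=\varphi(Z_j)$ with $Z$ from Algorithm 1.*

**Remark 5.4.** In this local sense, order $p$ is the largest possible loss for knockoffs. Conditionally resample one uniformly chosen entry in each row, which gives a knockoff matrix. For $\psi\in\mathcal C$, the knockoff statistic
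$$W_j=\sqrt{p/(2n)}\sum_{i:\,X_i^j\ne\widetilde X_i^j}\big(\psi_j(X_i,y_i)-\psi_j(\widetilde X_i,y_i)\big)$$
has second moment $\mathbb E_0\psi_j^2\le1$ and influence function $\psi_j/\sqrt{2p}$.

### 5.3 The sample size needed for exactness

Consider procedures that see $n$ i.i.d. copies of $h\in\{\pm1\}^p$ and return $S\in\{\pm1\}^p$. Require $S\overset d=\sigma_jS$ under every law with $\mathbb Eh_j=0$. Let $\Delta_j$ be the derivative of $\mathbb ES_j$ at $\theta=0$ along the laws $2^{-p}(1+\theta x_j/\sqrt n)$.

**Theorem 5.5** (Quadratic threshold). *For all $n$ and $p$, the largest attainable value of $\min_j\Delta_j$ lies between $c\min(1,\sqrt n/p)$ and $\min(1,\sqrt n/p)$, where $c>0$ is universal.*

## 6 Discussion

The knockoff threshold can be used with exact validity when only conditional expectations are known. Requiring knockoff variables adds the constraint of locality, which the FDR proof never uses and which can cost a factor of order $p$ in sample size.

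The results have limits. Scores must be bounded and trained on other rows, so we do not achieve the Semi-knockoffs goal of reusing the training data. The constant $c_\eta$ is small and has not been optimized. Our polynomial-time sampler needs order $p^4$ observations up to logarithms, whereas the kernel exists from order $p^2$. Finally, Theorem 5.1 compares methods with coin-flip signs, and makes no claim against other FDR procedures such as e-BH.

## References

- Barber, R. F. & Candès, E. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.*
- Bates, S., Candès, E., Janson, L. & Wang, W. (2021). Metropolized knockoff sampling. *JASA.*
- Benjamini, Y. & Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.*
- Beskos, A., Papaspiliopoulos, O., Roberts, G. & Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B.*
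- Brunner, N., Cavalcanti, D., Pironio, S., Scarani, V. & Wehner, S. (2014). Bell nonlocality. *Rev. Mod. Phys.*
- Candès, E., Fan, Y., Janson, L. & Lv, J. (2018). Panning for gold. *JRSS B.*
- Fan, Y., Gao, L., Lv, J. & Xu, X. (2025). Asymptotic FDR control with model-X knockoffs: is moments matching sufficient? arXiv:2502.05969.
- He, Z., Pogodin, R., Li, Y., Deka, N., Gretton, A. & Sutherland, D. (2025). On the hardness of conditional independence testing in practice. arXiv:2512.14000.
- Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*
- Li, S. & Candès, E. (2021). Deploying the conditional randomization test in high multiplicity problems. Preprint.
- Li, X. & Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.
- Lou, M., Bresler, G. & Pananjady, A. (2024). Computationally efficient reductions between some statistical models. Preprint.
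- McLeish, D. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.*
- Popescu, S. & Rohrlich, D. (1994). Quantum nonlocality as an axiom. *Found. Phys.*
- Reyero Lobo, A., Thirion, B. & Neuvial, P. (2026). Semi-knockoffs. arXiv:2601.23124.
- Romano, J. & Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*
- Shah, R. & Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*
- Wang, R. & Ramdas, A. (2022). False discovery rate control with e-values. *JRSS B.*
- Wen, M., Ren, H. & Zou, C. (2026). Controlling the false discovery rate via model-agnostic importance measures. arXiv:2610.21360.
- Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

## A Mathematical tools

- **Gaussian Poincaré inequality.** If $\xi\sim\mathcal N(0,\Sigma)$, then $\operatorname{Var}f(\xi)\le\|\Sigma\|\,\mathbb E\|\nabla f(\xi)\|^2$.
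- **Spherical caps.** A ball of radius $\delta\le1$ centered on the unit sphere of $\mathbb R^p$ contains at least a fraction $(\delta/3)^p$ of the sphere.
- **Ville's inequality.** A nonnegative martingale started at 1 reaches $e^x$ with probability at most $e^{-x}$.
- **Donsker–Varadhan inequality.** For bounded $f$, $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$.
- **Bernoulli factory** (Huber, 2016). Coins with unknown bias $a\le1/4$ can be turned into one coin with bias $2a$, using an expected number of flips bounded by a universal constant.

## B Proofs

### B.1 Characterization: Theorem 3.2

**Part 1.** No-signalling at $\mathbf y$ is equivalent to
$$(\mathbf X^{-j},W)\overset d=(\mathbf X^{-j},\sigma_jW)\quad\text{for all } j,\text{ when }\mathbf X\sim\pi^{\otimes n}. \tag{3}$$

Let $W$ be a coin-flip statistic. Fix $\mathbf y$, $j$ and a Borel set $B$, and put
$$D(\mathbf X^{-j})=\mathbb P(W\in B\mid\mathbf X^{-j})-\mathbb P(\sigma_jW\in B\mid\mathbf X^{-j}).$$
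For Borel sets $B_i$ and $c_i\in[0,1/n]$, consider the response law that gives each value $a$ occurring in $\mathbf y$ the probability
$$\ell_a(X^{-j})=\sum_{i:\,y_i=a}c_i\mathbf 1_{B_i}(X^{-j}),$$
and puts the remaining mass on some other value. Feature $j$ is null under this law. Definition 3.1 therefore gives $\mathbb E[D\prod_i\ell_{y_i}(X_i^{-j})]=0$.

This is a polynomial identity in $c$. The function $D$ is symmetric among rows with equal responses. Extracting the coefficient of $c_1\cdots c_n$ thus gives $\mathbb E[D\prod_i\mathbf 1_{B_i}(X_i^{-j})]=0$. Hence $D=0$ almost surely, which proves (3).

Conversely, let $\pi$ be discrete and $j\in\mathcal H_0$. The law of $\mathbf X^j$ given $(\mathbf X^{-j},\mathbf y)$ is its conditional law under $\pi^{\otimes n}$. So (3) says that $W$ and $\sigma_jW$ have the same law given $(\mathbf X^{-j},\mathbf y)$.

**Part 2.** Take a knockoff statistic and independent fair signs $O_1,\dots,O_p$. Define the masked pair $\mathbf M$ by $\mathbf M^j_{O_j}=\mathbf X^j$ and $\mathbf M^j_{-O_j}=\widetilde{\mathbf X}^j$, and put $U_j=O_jW_j$. Swap invariance and the flip-sign property give
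$$O\perp\!\!\!\perp\mathbf M,\qquad U\mid(\mathbf M,O,\mathbf y)\sim\mathcal K(\cdot\mid\mathbf M_+,\mathbf M_-,\mathbf y). \tag{4}$$
At fixed $\mathbf y$, let $S_j'=O_jS_j$ and $\Lambda=(\mathbf M,U,S')$. Then $S'$ is the sign vector of $U$, with fresh coins at zeros, so $O$ is independent of $\Lambda$. Hence $S$ is uniform and independent of $\Lambda$, and $\mathbf X^j=\mathbf M^j_{S_jS_j'}$. This is locality.

Conversely, given a local representation, set $\widetilde{\mathbf X}^j=\chi_j(-S_j,\Lambda)$. Flipping $S_j$ preserves the law of $(S,\Lambda)$, swaps the $j$-th pair and flips $W_j$. ∎

### B.2 Positivity: Theorem 4.1

Constants $C$ depend only on $\eta$. Put
$$r^2=C_0\,p\log L,\qquad \bar r=8r/\eta.$$
We first choose $C_0\ge64$ large and then $c_\eta$ small. In particular, we require $\bar r\sqrt\kappa\le\eta/8$ and $\kappa p\le\eta^5/64$.

Let $k$ be the density on $\mathbb T^p$ of $p$ independent copies of $\eta F$. Then
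$$|\mathcal T|\le(L/\eta)^p,\qquad 0\le k\le\eta^{-p},\qquad b\ge(CL^4)^{-p}\ \text{ on }\mathbb T^p. \tag{5}$$
The second bound follows from the first by Fourier inversion. For the third, the one-dimensional density at $|z|\le L/2$ is at least a constant times $\mathbb P(|\eta F-z|\le1)$. This event restricts $F$ to an interval inside $[-L/\eta,L/\eta]$ of length $2/\eta>4\pi$. Such an interval contains a full period of $\sin^4(x/4)$.

Call $A$ *regular* if $\Gamma_{J(A)}\preceq(1-\eta/2)I$.

**Step 1: an integral formula for regular sets.** Fix a regular $A$, and let sums and products run over $J=J(A)$. Let $f$ be the inverse Fourier transform on $\mathbb R^p$ of $e^{-\|t\|^2/2}\prod(1+\mathrm it\cdot v_i)$. It is a real polynomial times a Gaussian, and
$$K_J(z)=\int_{\mathbb R^p}f(x)\,k(z-x)\,dx.$$

Put $\bar v=\sum v_i$. For $\|u\|\le\bar r$, define $a_i=v_i\cdot u$, $w_i=v_i/(1+a_i)$ and
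$$\Psi(u)=\tfrac12\|u\|^2+\sum\log(1+a_i),\qquad H(u)=\nabla^2\Psi(u)=I-\sum w_iw_i^\top.$$
Then $\Psi(0)=0$ and $\nabla\Psi(0)=\bar v$. Since $|a_i|\le\eta/8$ and $(1-\eta/2)(1-\eta/8)^{-2}\le1-\eta/4$, we have $\frac\eta4I\preceq H(u)\preceq I$.

The Fourier integrand is entire and has Gaussian decay. Shifting the contour to $t=\xi-\mathrm iu$ gives
$$f(x)=\frac{e^{\Psi(u)-u\cdot x}}{\sqrt{(2\pi)^p\det H(u)}}\ \mathbb E\,\omega,\qquad \omega=\operatorname{Re}\,e^{\mathrm i\xi\cdot(\nabla\Psi(u)-x)+R(\xi)}. \tag{6}$$
Here $\xi\sim\mathcal N(0,H(u)^{-1})$, $s_i=w_i\cdot\xi$, and
$$R(\xi)=\sum\big[\log(1+\mathrm is_i)-\mathrm is_i-s_i^2/2\big].$$

We have $-\frac14\sum s_i^4\le\operatorname{Re}R\le0$, so $|\omega|\le1$. Since $\sum\|w_i\|^2\le p$,
$$\mathbb E\sum s_i^4\le C\sum\|w_i\|^4\le C\kappa p.$$
The function $\operatorname{Im}R=\sum(\arctan s_i-s_i)$ is odd, so it has mean zero. Its gradient is $-\sum w_is_i^2/(1+s_i^2)$. Because $\sum w_iw_i^\top\preceq I$, the squared norm of this gradient is at most $\sum s_i^4$. The Poincaré inequality gives $\mathbb E(\operatorname{Im}R)^2\le C\kappa p$.

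Using $|e^\zeta-1|\le|\zeta|$ for $\operatorname{Re}\zeta\le0$, we conclude that
$$\mathbb E\,\omega\ge1-C\sqrt{\kappa p}-C\|\nabla\Psi(u)-x\|. \tag{7}$$

**Step 2: the center is positive.** Let $\|x-\bar v\|\le r$. The strictly convex function $\Psi(u)-u\cdot x$ vanishes at zero. It is at least $\eta\|u\|^2/8-r\|u\|$, so it is nonnegative on the sphere $\|u\|=\bar r$. Its minimum over the ball is therefore interior, and there $\nabla\Psi(u)=x$. By (6) and (7), $f(x)>0$.

**Step 3: the tails are small.** Let $\|x-\bar v\|>r$, and take $u=r(x-\bar v)/\|x-\bar v\|$. Then
$$\Psi(u)-u\cdot x\le r^2/2-r\|x-\bar v\|\le-r^2/4-r\|x-\bar v\|/4.$$
Since $r\ge8\sqrt p$, the product Laplace density
$$\ell(x)=\Big(\frac r{8\sqrt p}\Big)^pe^{-r\|x-\bar v\|_1/(4\sqrt p)}$$
is at least $e^{-r\|x-\bar v\|/4}$. Replacing $\mathbb E\,\omega$ by $\omega$ in (6) thus gives an unbiased estimator of $f(x)$ with
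$$|\hat f(x)|\le\eta^{-p/2}e^{-r^2/4}\ell(x).$$

Draw $A$, then $x\sim\ell$, and put
$$E_1(z)=\mathbf 1\{A\text{ regular},\ \|x-\bar v\|>r\}\ \hat f(x)\,k(z-x)/\ell(x).$$
Its mean is the tail contribution of the regular sets to $\mathbb E_AK_{J(A)}(z)$. By (5), $|E_1|\le\eta^{-3p/2}e^{-r^2/4}$.

**Step 4: irregular sets contribute little.** Let $\zeta_i=1$ for $i\notin A$ and $\zeta_i=-(1-3\eta/4)/\eta$ for $i\in A$. Then
$$\mathbb E\zeta_i=-\eta/4,\qquad \mathbb E\zeta_i^2\le2/\eta,\qquad |\zeta_i|\le1/\eta.$$
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{s\zeta_i}\le1$ for $0\le s\le\eta^2/8$. Hence, for each unit vector $\mathsf e$,
$$M(A,\mathsf e)=\exp\Big(\frac{\eta^2}{8\kappa}\sum_{i=1}^n\zeta_i(v_i\cdot \mathsf e)^2\Big)\quad\text{satisfies}\quad m(\mathsf e):=\mathbb E_AM(A,\mathsf e)\le1.$$

If $A$ is irregular, then the audit passed and $\lambda:=\|\Gamma_{A^c}\|>1-\eta/2$. Let $\mathsf e_A$ be a leading unit eigenvector of $\Gamma_{A^c}$. The set
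$$\mathrm{Cap}(A)=\{\mathsf e:(\mathsf e\cdot \mathsf e_A)^2\ge1-\eta/8\}$$
has uniform measure $\gamma\ge C^{-p}$, which does not depend on $A$. On this set,
$$\sum_i\zeta_i(v_i\cdot \mathsf e)^2\ge\lambda(1-\eta/8)-(1-3\eta/4)\ge\lambda\eta/8.$$
Therefore $M(A,\mathsf e)\ge e^{\eta^3\lambda/(64\kappa)}$ there.

Sampling one frequency uniformly from $\mathcal T$ and taking real parts gives an unbiased estimator $\hat K_J(z)$ of $K_J(z)$. Since $|\prod_J(1+\mathrm it\cdot v_i)|\le e^{t^\top\Gamma_Jt/2}$, it satisfies $|\hat K_J|\le\eta^{-p}e^{\lambda p/(2\eta^2)}$.

Now draw $\mathsf e$ uniformly, and draw $A$ from the product law $\mathbb P(A)M(A,\mathsf e)/m(\mathsf e)$. Put
$$E_2(z)=\mathbf 1\{A\text{ irregular},\ \mathsf e\in\mathrm{Cap}(A)\}\ \frac{m(\mathsf e)}{\gamma M(A,\mathsf e)}\ \hat K_{J(A)}(z).$$
Its mean is $\mathbb E_A[\mathbf 1\{A\text{ irregular}\}K_{J(A)}(z)]$. Using $\kappa p\le\eta^5/64$ and $\lambda\ge1/2$, we obtain $|E_2|\le C^pe^{-\eta^3/(256\kappa)}$.

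**Step 5: conclusion.** By (1) and (5), taking $C_0$ large and then $c_\eta$ small ensures that $E=E_1+E_2$ always satisfies $|E(z)|\le b(z)/L$. We have
$$K^v(z)=\frac1L\Big(b(z)+(L-1)\,\mathbb E E(z)\Big)+\Big(1-\frac1L\Big)\mathbb E_A\Big[\mathbf 1\{A\text{ regular}\}\int_{\|x-\bar v\|\le r}f(x)k(z-x)\,dx\Big]. \tag{8}$$
Both terms are nonnegative, and $K^v$ integrates to one. It is therefore a probability density.

**Step 6: exact sampling.** Under the stronger hypothesis, $\kappa\bar r^6$ is as small as we wish. For regular $A$, let $g$ be the density of $\mathcal N(\bar v,H(0))$. For $\|x-\bar v\|\le r$, apply (6) with $u=H(0)^{-1}(x-\bar v)$, which has norm at most $\bar r$. This gives
$$\frac{f(x)}{g(x)}=D\ \mathbb E\,\omega,\qquad D=\Big(\frac{\det H(0)}{\det H(u)}\Big)^{1/2}e^{\mathcal R(u)},$$
where $\mathcal R(u)=\sum[\log(1+a_i)-a_i+a_i^2/2]$.

From $|a_i|\le\sqrt\kappa\,\bar r$ and $\sum a_i^2\le\bar r^2$, we get
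$$|\mathcal R(u)|\le\sqrt\kappa\,\bar r^3,\qquad\|\nabla\Psi(u)-x\|=\|\nabla\mathcal R(u)\|\le2\sqrt\kappa\,\bar r^2,\qquad\|H(u)-H(0)\|\le3\sqrt\kappa\,\bar r.$$
Since $p\le\bar r^2$, it follows that $D\le2$. By (7), $\mathbb E\,\omega\ge1/2$.

A draw of $\omega$ yields a coin with bias $(1-\mathbb E\,\omega)/2\le1/4$. The Bernoulli factory doubles this bias, and taking the complement gives a coin with bias $\mathbb E\,\omega$. Repeat the following round until it accepts.

- With probability $1/L$, draw $z\sim b$. Accept it with probability $\frac12\big(1+(L-1)E(z)/b(z)\big)$.
- Otherwise draw $A$ and, if it is regular, draw $x\sim g$. If $\|x-\bar v\|\le r$, accept with probability $\frac D2\,\mathbb E\,\omega$ and return $z\sim k(\cdot-x)$. Reject in all other cases.

By (8), one round returns $z$ with sub-density $K^v(z)/2$. The output is thus exact, and the expected number of rounds is two. Each round has polynomial expected cost, because $b$ and $k$ are products of trigonometric polynomials with $O(L)$ terms, $m(\mathsf e)$ is a product over rows, and $\gamma$ is an elementary beta integral. ∎

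### B.3 Exact independence: Theorem 4.2

Given $A$ and $(v_i)_{i\in A}$, the set $J$ is fixed, and its rows are independent with their original laws. For $t\in\frac{2\pi}L\mathbb Z^p$, it follows that
$$\mathbb Ee^{\mathrm it\cdot Z}=\hat b(t)\Big[\frac1L+\Big(1-\frac1L\Big)\mathbb E\prod_{i\in J}(1+\mathrm i\,t\cdot\mathbb Ev_i)\Big]. \tag{9}$$
The bracket does not depend on $(t_j)_{j\in\mathcal N}$, and $\hat b$ is a product over coordinates. Fourier coefficients determine a law on $\mathbb T^p$, so the first claim follows.

For a score and $j\in\mathcal H_0$, we have $\mathbb E[h_j(X,y)\mid X^{-j},y]=0$. Given $\mathbf y$, the $v_i$ are therefore independent, with mean zero in the null coordinates. Apply the first claim conditionally on $\mathbf y$, and then Lemma 2.1. ∎

We also record a bound on the audit. Suppose that $\mathbb E[hh^\top]\preceq(1-\eta)I$. Then $\mathbb E\Gamma_A\preceq(\eta-\eta^2)I$ and
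$$\mathbb E\|\Gamma_A-\mathbb E\Gamma_A\|_F^2\le\eta\sum_i\mathbb E\|v_i\|^4\le\eta\kappa p.$$
Chebyshev's inequality gives
$$\mathbb P(\text{the audit fails})\le\kappa p/\eta^3. \tag{10}$$

### B.4 Double robustness: Theorem 4.3

Conditional independence gives $\mathbb Eh_j=\delta_j$ for $j\in\mathcal H_0$. If $\delta=0$, apply the first part of Theorem 4.2 and Lemma 2.1.

For the general bound, we may assume $\sqrt n\|\delta\|\le\varsigma$. Let $h_0=(h_j)_{j\in\mathcal H_0}$ have covariance $\Sigma$, and tilt the law $P$ of one row to
$$dP'=\big(1-\delta^\top\Sigma^{-1}(h_0-\delta)\big)\,dP.$$
The subtracted term is at most $2\sqrt\kappa/\varsigma\le1$ in absolute value, so $P'$ is a probability law. Under $P'$, the vector $h_0$ has mean zero. The expected proportion of selections in $\mathcal H_0$ is then at most $q$.

Finally, $\mathrm{KL}(P'\|P)\le\chi^2(P'\|P)\le\|\delta\|^2/\varsigma^2$. Pinsker's inequality for the $n$ rows gives the result. ∎

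### B.5 Separation: Theorem 5.1 and Remark 5.2

**Lemma B.1.** *Let $y=\sum_jm_j(X^j)+\epsilon$, with $|m_j|\le\beta_0$ and independent $\epsilon\sim\mathcal N(0,1)$. Let $N$ be the number of entries in which $\widetilde{\mathbf X}$ differs from $\mathbf X$. Every knockoff filter satisfies*
$$\mathbb E|\widehat{\mathcal S}|\le\frac{\beta_0^2\,\mathbb EN+2\log2}{d_q},\qquad d_q=\log\frac2{1+q}+q\log\frac{2q}{1+q}>0.$$

*Proof.* Use the representation (4). Under the true law $P$, the response is $\mathcal N(\mathbf m,I)$ given $(\mathbf M,O)$, where $\mathbf m_i=\sum_jm_j(X_i^j)$. Define $P'$ by replacing $\mathbf m$ with $\mathbb E[\mathbf m\mid\mathbf M]$. The $O_j$ are independent given $\mathbf M$, so
$$\mathrm{KL}(P\|P')=\tfrac12\sum_i\mathbb E\operatorname{Var}(\mathbf m_i\mid\mathbf M)\le\tfrac12\beta_0^2\,\mathbb EN.$$

Under $P'$, the vector $O$ is independent of $U$. All nonzero $W_j$ thus have independent fair signs given $|W|$. Reveal them in decreasing order of magnitude. Starting from 1, multiply by $2/(1+q)$ at each positive sign and by $2q/(1+q)$ at each negative sign. This process is a nonnegative martingale.

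At the threshold there are $|\widehat{\mathcal S}|$ positive signs and at most $q|\widehat{\mathcal S}|$ negative signs, so the martingale reaches $e^{d_q|\widehat{\mathcal S}|}$. Ville's inequality gives $\mathbb E_{P'}e^{d_q|\widehat{\mathcal S}|/2}\le2$. The Donsker–Varadhan inequality completes the proof. ∎

**Properties of (2).** Flipping one coordinate changes $Q$ by 2, and $e^{2/5}<3/2$. This gives the bound on the conditional probabilities, and hence $|\nu_j|\le0.2$.

The law is invariant under flipping both coordinates of a pair, and under flipping all odd coordinates. For any $j\ne k$, one of these maps flips exactly one of $j$ and $k$. Under each map, $X^j-\nu_j$ changes sign exactly when $X^j$ does. The features are therefore centered and uncorrelated, and so are the residuals.

Next, $\mathbb P(Q=s)$ is proportional to $e^{-|s|/5}$ times a binomial coefficient that is largest at $|s|\le1$. Thus $\mathbb P(Q=s)\le e^{-(|s|-1)/5}$, and $\mathbb EQ^2\le C_1$ for a universal constant $C_1$.

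**Part 1.** Let $N_i$ be the number of changed entries in row $i$. Given $\mathbf M$, these entries of $X_i$ are independent fair signs, and the other entries are fixed. The terms of $Q(X_i)$ are then independent, and at least $N_i/2$ of them have variance one. Hence
$$\mathbb EN_i\le2\,\mathbb E\operatorname{Var}(Q(X_i)\mid\mathbf M)\le2C_1.$$
Apply Lemma B.1 with $\beta_0=\theta/\sqrt n$ and $\mathbb EN\le2C_1n$.

**Part 2.** The claim about knockoffs follows from Part 1, since $\theta^2=o(p)$.

For Algorithm 1 we may take $\kappa=p/n$, so (1) eventually holds. The residuals are uncorrelated, so $\mathbb E[hh^\top]\preceq I/4$. By (10), $|J|/n\to1-\eta$ in probability.

Let $\Phi$ be the standard normal distribution function and $u=\sum_{k\ne j}\beta_kX^k$. Conditioning on $X^{-j}$ gives
$$\mu_j:=\sqrt n\,\mathbb Eh_j=\frac{\sqrt n}2\,\mathbb E\big[(1-\nu_j^2)\big(\Phi(u+\beta_j)-\Phi(u-\beta_j)\big)\big].$$
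Since $\mathbb Eu^2\le p\theta^2/n\to0$, every non-null $j$ satisfies $c\theta\le|\mu_j|\le\theta$ for a universal $c>0$.

As $\theta/L\to0$, we can choose $t_j\in\frac{2\pi}L\mathbb Z$ so that $(1-\eta)t_j\mu_j$ tends to the number $\pi$. Then $t_j\to0$, and (9) gives $\mathbb E\cos(t_jZ_j)\to-1$. With probability tending to one, $|Z_j|\ge1/|t_j|\to\infty$. Chebyshev's inequality gives $P_j\le(1+12\eta^2)/Z_j^2$, so $P_j\to0$ in probability. All these limits are uniform over the non-null features.

The null p-values are i.i.d. uniform. For $t_0=\frac12-\frac q4$, Markov's inequality and the law of large numbers therefore give
$$\#\{j\notin\mathcal H_0:W_j\ge t_0\}=(1-o_{\mathbb P}(1))\frac p2,\qquad\#\{j:W_j\le-t_0\}=\Big(\frac q4+o_{\mathbb P}(1)\Big)\frac p2.$$
With probability tending to one, the filter selects every $j$ with $W_j\ge t_0$. The power tends to one. ∎

**Proof of Remark 5.2.** Here $N\le n$ and $\beta_0^2=1/s$, so Lemma B.1 gives the bound for knockoffs. With fresh fair signs $\varepsilon_{ij}$, put
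$$W_j=\Big|\sum_i(-1)^{a_{ij}}\operatorname{sgn}y_i\Big|-\Big|\sum_i\varepsilon_{ij}\operatorname{sgn}y_i\Big|.$$
For null $j$, the bits $(a_{ij})_i$ are uniform given $(\mathbf X^{-j},\mathbf y)$. Hence $W$ is a coin-flip statistic.

For $j\le s$, the computation of $\mu_j$ above, now with $\mathbb Eu^2\le1$, shows that the first sum has mean at least $cn/\sqrt s$. By Hoeffding's inequality, all $2p$ sums are within $2\sqrt{n\log p}$ of their means with probability at least $1-4/p$. For large $C$, each non-null $W_j$ then exceeds every null $|W_k|$. Since $1/s\le q$, all $s$ features are selected. ∎

### B.6 Efficiency region: Theorem 5.3

**Necessity.** By (3), $\mathbb E_0[W_j\mid\mathbf X^{-j},\mathbf y]=0$. This gives the first constraint in $\mathcal C$. Sign symmetry gives $\mathbb E_0[WW^\top]\preceq I$.

For $a\in\mathbb R^p$, the projections of $a\cdot W$ onto the $n$ rows are centered and orthogonal. The Cauchy–Schwarz and Bessel inequalities give
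$$\mathbb E_0(a\cdot\psi)^2\le\sum_i\mathbb E_0\big(\mathbb E_0[a\cdot W\mid X_i,y_i]\big)^2\le\|a\|^2.$$

**Attainment.** Let $\psi\in\mathcal C$. Truncate each $\psi_j$, center it given $(X^{-j},y)$, and multiply by $1-\eta$. This gives a score $h$ arbitrarily close to $(1-\eta)\psi$ in $L^2$, with $\mathbb E_0[hh^\top]\preceq(1-\eta)I$.

Put $\tau=2\pi/L$. Along $P_\theta$ we have $\mathbb Ev_i=\theta\,\mathbb E_0[hf]/n$. Taking imaginary parts in (9) and differentiating gives
$$\frac d{d\theta}\mathbb E_\theta\sin(\tau Z_j)\Big|_{\theta=0}=\tau\,\hat b(\tau)\Big(1-\frac1L\Big)\frac{\mathbb E_0|J|}n\ \mathbb E_0[h_jf]. \tag{11}$$
The dependence of the law of $|J|$ on $\theta$ does not contribute, because the imaginary part of each product vanishes at $\theta=0$.

The statistic $W_j=\sin(\tau Z_j)/(\tau\sqrt{1+12\eta^2})$ has coin-flip signs and satisfies $\mathbb E_0W_j^2\le1$. By (11), its influence function is $h$ times
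$$\frac{\hat b(\tau)(1-1/L)\,\mathbb E_0|J|}{n\sqrt{1+12\eta^2}}.$$
Let $n\to\infty$ and use (10). Then let $L\to\infty$, and finally $\eta\to0$. The factor tends to one. ∎

### B.7 Quadratic threshold: Theorem 5.5

**Upper bound.** Let $\mathbb E_0$ refer to the uniform law, and write $h^{(i)}$ for row $i$. Then
$$\Delta_j=\mathbb E_0\Big[S_j\,n^{-1/2}\sum_ih_j^{(i)}\Big]\le1.$$

Let $\iota$ be an independent uniform row index. For nonempty $D\subseteq[p]$, put
$$\varphi_D(x)=\mathbb E_0\Big[\prod_{j\in D}S_j\ \Big|\ h^{(\iota)}=x\Big].$$
Fix $j\in D$, and let $f$ be orthogonal to $1$ and $x_j$. The law $2^{-p}(1+\theta f)$ keeps $\mathbb Eh_j=0$, so $\mathbb E_\theta\prod_{k\in D}S_k=0$. Differentiating at zero shows that $\varphi_D$ is orthogonal to $f$. It is also centered, so it is a multiple of $x_j$.

This holds for every $j\in D$. Hence $\varphi_D=0$ for $|D|\ge2$, while $\varphi_{\{j\}}(x)=\Delta_jx_j/\sqrt n$. Fourier inversion on the cube gives
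$$0\le\mathbb P_0(S=s\mid h^{(\iota)}=x)=2^{-p}\Big(1+n^{-1/2}\sum_j\Delta_js_jx_j\Big).$$
Minimizing over $s$ yields $\sum_j|\Delta_j|\le\sqrt n$.

**Lower bound.** Take $\eta=1/10$, $L=3$ and $v_i=\alpha h^{(i)}/\sqrt n$, where $\alpha=c'\min(1,\sqrt n/p)$. Then $\kappa p\le c'^2$. For a small universal $c'$, condition (1) holds, and (10) gives $\mathbb E_0|J|\ge n/2$.

Given $Z$, draw independent signs $S_j$ with means $\sin(\tau Z_j)$. They have the required symmetry by Theorem 4.2. By (11), $\Delta_j\ge\tau\hat b(\tau)\alpha/3$, and $\hat b(\tau)>0$ because $\eta\tau<1$. ∎
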